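# Coherent feedback $H^\infty$ control of quantum linear systems with few additional noise fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many vacuum fields a coherent $H^\infty$ controller needs in the worst case. The plant is a quantum linear system in the disturbance feedforward configuration, with $k$ control fields, $l$ disturbance fields and no invariant zeros on the imaginary axis. Four Lyapunov equations give a necessary and sufficient test for an attenuation level. Every level that passes the test is achieved by a physically realizable controller with at most $\min\{k,l,|k-l|\}$ vacuum fields beyond the direct feedthrough ones. This number cannot be lowered for any $k$ and $l$. No additional field is needed if $k=l$ or if the unconstrained optimal level $\gamma_*$ is below one. In the remaining cases, forbidding additional fields raises the optimal level by a factor of at most $\sqrt2$, provided the controller order is free. The worst factor over all such plants tends to $2^{1/4}$ as $\gamma_*\to\infty$. An empty cavity and a degenerate parametric amplifier illustrate the results.

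**Keywords:** Quantum linear systems; $H^\infty$ control; Lyapunov equations; physical realizability.

## 1. Introduction

In coherent feedback control, a quantum plant is regulated by a second quantum system, without measurement. For linear systems, such as those of quantum optics, the controller can be designed by classical methods. The design must then be implemented by a device that preserves the canonical commutation relations.

An early use of $H^\infty$ methods in coherent feedback is Ref. [2]. A general solution by two algebraic Riccati equations was given in Ref. [3], and passive systems were treated in Ref. [4]. Recently, Zhang and Petersen [1] replaced the Riccati equations by four Lyapunov equations for plants in the disturbance feedforward configuration. Their main result, [1, Theorem 7], is a sufficient condition that includes an equality constraint on the off-diagonal block of a Schur form. Necessity is treated there only under further structural assumptions.

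The controllers of Refs. [1, 3] may need additional vacuum fields to become physically realizable. Vuglar and Petersen [5] expressed the number needed for a given state-space model as a rank, which gives the bound $n$ for an $n$-mode controller. They also showed that none is needed if a certain Riccati equation has a nonsingular skew-symmetric solution. Thien, Vuglar and Petersen [6] related that equation to $J$-spectral factorization and to a frequency response condition. These results concern a controller that has already been chosen. For synthesis, Ref. [7] writes realizability as a constraint on the Youla parameter. None of these works determines how much attenuation is lost when additional fields are restricted. Ref. [1] reports such a loss for a cavity, and leaves realizability without them undecided for a strongly pumped degenerate parametric amplifier (DPA).

We study this question for the plants of Ref. [1], under its assumption that there are no zeros on the imaginary axis.

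- Theorem 6 replaces the sufficient condition by an equivalence, and supplies a controller with at most $d=\min\{k,l,|k-l|\}$ additional fields, whatever the plant order.
- Theorem 8 shows that $d$ is the least number with this property.
- Theorem 9 bounds the loss when no additional field is allowed and the controller order is free. The bound is asymptotically sharp if $k\ge 2l$ or $l\ge2k$.

The classical part of Theorem 6, namely the exact Lyapunov test, specializes known one-block $H^\infty$ theory [8–11]. We include its short proof because the construction is needed later. The contribution of this paper is the set of statements about quantum controllers.

Section 2 describes the models. Section 3 proves the main theorem, Section 4 treats unequal numbers of fields, and Section 5 treats passive plants. Examples and conclusions follow in Sections 6 and 7.

*Notation.* The symbols $\top$, $\#$ and $\dagger$ denote transpose, entrywise conjugate and conjugate transpose. Put
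$$J_k=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix},\qquad \Sigma_k=\imath J_k,\qquad Z^\sharp=J^\top Z^\dagger J,$$
where sizes are omitted when clear. The matrix $\Sigma_k$ is Hermitian and unitary, with $k$ eigenvalues of each sign. $RH^\infty$ is the set of stable, proper, real-rational matrices. The set $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ is regarded as a circle.

## 2. Quantum linear systems

The plant has $n$ modes, $k$ control fields $u$ and $l$ disturbance fields $w$, with $n,k,l\ge1$. In real quadratures it reads
$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+u,\qquad y=C_2x+w, \tag{1}$$
where
$$B_1=-C_2^\sharp,\qquad B_2=-C_1^\sharp,\qquad A+A^\sharp+B_1B_1^\sharp+B_2B_2^\sharp=0. \tag{2}$$
This is the plant of Ref. [1], with its orthogonal symplectic scattering matrices absorbed into $z$ and $w$. Set
$$A_x=A-B_2C_1,\qquad A_y=A-B_1C_2=-A_x^\sharp .$$
Then
$$\dot x=A_xx+B_1w+B_2z=A_yx+B_1y+B_2u. \tag{3}$$
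As in Ref. [1], the following is assumed throughout.

**(A)** The matrix $A_x$ has no eigenvalue on the imaginary axis.

A *quantum controller with $r$ additional fields* is a system
$$\dot x_K=A_Kx_K+B_Ky-C_K^\sharp w_2+B_vv,\qquad u=C_Kx_K+w_2, \tag{4}$$
that satisfies the physical realizability condition [3]
$$A_K+A_K^\sharp+B_KB_K^\sharp+C_K^\sharp C_K+B_vB_v^\sharp=0. \tag{5}$$
Here $w_2$ consists of $k$ direct feedthrough vacuum fields, and $v$ consists of $r$ further vacuum fields. Unused outputs are omitted. The case $r=0$ is the controller sought in [1, Eq. (25)].

Stability and attenuation refer to the mean dynamics, so all signals below are ordinary vectors. We write $K$ for the controller transfer matrix from $y$ to $u$, and $T$ for the closed-loop transfer matrix from $w$ to $z$.

**Definition 1.** A controller *achieves* $\gamma$ if the closed-loop state matrix is Hurwitz and $\|T\|_\infty<\gamma$. Let $\gamma_*$ be the infimum of the levels achieved by proper real-rational controllers, with no realizability constraint. Let $\gamma_r$ be the infimum over quantum controllers of any order with at most $r$ additional fields.

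For a real triple $(A_K,B_K,C_K)$, define
$$\mathcal R(\Theta)=A_K\Theta+\Theta A_K^\top+B_KJB_K^\top+\Theta C_K^\top JC_K\Theta^\top .$$

**Lemma 2** (cf. [5, Theorems 2 and 3]). *A triple can be completed to a quantum controller with at most $r$ additional fields, after a change of state coordinates, if and only if $\operatorname{rank}\mathcal R(\Theta)\le2r$ for some real, nonsingular, skew-symmetric $\Theta$.*

*Proof.* A change of coordinates brings $\Theta$ to $J$. Eq. (5) says that $\mathcal R(J)=-B_vJ_rB_v^\top$. The matrices of the latter form are exactly the real skew-symmetric matrices of rank at most $2r$. $\square$

The problem has a *duality*. Replacing $(A,B_1,B_2,C_1,C_2)$ by $(A^\top,C_1^\top,C_2^\top,B_1^\top,B_2^\top)$ preserves Eq. (2) and (A), and exchanges $k$ and $l$. The controller $(A_K^\top,C_K^\top,B_K^\top)$ then gives the closed loop $T^\top$. Its matrix $\mathcal R$, evaluated at $-\Theta^{-1}$, is $\Theta^{-1}\mathcal R(\Theta)\Theta^{-\top}$. Hence we may assume $k\ge l$ whenever convenient.

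We also need a frequency-domain identity. Let $P=[P_{ij}]$ be the transfer matrix from $(w,u)$ to $(z,y)$. By [1, Eq. (17)], on the imaginary axis,
$$P\operatorname{diag}(\Sigma_l,\Sigma_k)P^\dagger=\operatorname{diag}(\Sigma_k,\Sigma_l).$$
With $M=P_{12}(I-KP_{22})^{-1}$ we have $[\,I\;\;MK\,]P=[\,T\;\;M\,]$. Therefore, at all but finitely many frequencies,
$$\Sigma_k-T\Sigma_lT^\dagger=M(\Sigma_k-K\Sigma_lK^\dagger)M^\dagger. \tag{6}$$
Finally, for a complex $2k\times2l$ matrix $Z$, put
$$\Psi(Z)=Z^\dagger\Sigma_kZ-\Sigma_l .$$
Note that $\det\Psi(Z)=\pm\det(I-Z^\sharp Z)=\pm\det(\Sigma_k-Z\Sigma_lZ^\dagger)$.

## 3. Coherent feedback $H^\infty$ control: the general case

By (A), there are real matrices $W_s,W_u$, whose rows together form a basis, such that
$$W_sA_x=A_sW_s,\qquad W_uA_x=A_uW_u,$$
with $A_s$ and $-A_u$ Hurwitz. Empty blocks are omitted. Let $\mathbb S,\mathbb T,\mathbb U,\mathbb V$ solve the Lyapunov equations
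$$\begin{aligned}
A_u\mathbb S+\mathbb SA_u^\top&=W_uB_2B_2^\top W_u^\top, & A_u\mathbb T+\mathbb TA_u^\top&=W_uB_1B_1^\top W_u^\top,\\
A_s\mathbb U+\mathbb UA_s^\top&=-W_sB_1B_1^\top W_s^\top,\quad & A_s\mathbb V+\mathbb VA_s^\top&=-W_sB_2B_2^\top W_s^\top .
\end{aligned} \tag{7}$$
With $G=W_sJW_u^\top$, define
$$\Pi(\gamma)=\begin{bmatrix}\gamma^2\mathbb U-\mathbb V&G\\G^\top&\mathbb S-\gamma^{-2}\mathbb T\end{bmatrix}.$$

The matrix $R=J^\top W_s^\top$ satisfies $A_yR=-RA_s^\top$, and its range is the anti-stable subspace of $A_y$. The plant therefore has the trajectories
$$\dot\xi=-A_s^\top\xi,\quad x=R\xi,\quad w=-C_2x,\quad z=C_1x,\quad u=0,\quad y=0. \tag{8}$$
By Eqs. (2) and (7), these satisfy
$$\tfrac{d}{dt}\,\xi^\top(\gamma^2\mathbb U-\mathbb V)\xi=\gamma^2|w|^2-|z|^2. \tag{9}$$

**Lemma 3.** *If a proper controller achieves $\gamma$, then $\Pi(\gamma)>0$.*

*Proof.* Fix vectors $\xi_0,p$, and put $h_j(t)=B_j^\top W_u^\top e^{-A_u^\top t}p$. For $t\le0$, follow the trajectory (8) with $\xi(0)=\xi_0$ and the controller at rest. For $t>0$, apply $w=\gamma^{-2}h_1$. This gives a square-integrable closed-loop trajectory. By Eq. (3),
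$$\tfrac d{dt}\big(p^\top e^{-A_ut}W_ux\big)=h_1^\top w+h_2^\top z. \tag{10}$$
Hence $\int_0^\infty h_2^\top z\,dt=-\xi_0^\top Gp-\gamma^{-2}p^\top\mathbb Tp$. Combining this with Eq. (9) gives
$$\begin{bmatrix}\xi_0\\-p\end{bmatrix}^{\!\top}\Pi(\gamma)\begin{bmatrix}\xi_0\\-p\end{bmatrix}
=\int_{-\infty}^\infty(\gamma^2|w|^2-|z|^2)\,dt+\int_0^\infty|z+h_2|^2dt\ \ge 0.$$
If equality holds, then $w=0$. The whole trajectory then vanishes, so $\xi_0=0$ and $h_2=0$. By Eq. (10), $p^\top e^{-A_ut}W_ux(t)$ is then constant along every unforced closed-loop trajectory. It tends to zero and $x(0)$ is arbitrary, so $p=0$. $\square$

Conversely, suppose that $\Pi(\gamma)>0$, and set
$$\begin{aligned}
X&=W_u^\top(\mathbb S-\gamma^{-2}\mathbb T)^{-1}W_u, & \Delta&=\gamma^2\mathbb U-\mathbb V-R^\top XR,\\
F&=-C_1-B_2^\top X, & L&=C_2+\gamma^{-2}B_1^\top X.
\end{aligned}$$
Here $\Delta>0$, since it is a Schur complement of $\Pi(\gamma)$. Let $Q\in RH^\infty$ have a Hurwitz realization. The following controller is a form of the parametrization in Ref. [11]:
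$$\begin{aligned}
\dot{\hat x}&=A_y\hat x+B_1y+B_2u+R\Delta^{-1}R^\top(\gamma^2L^\top\eta-F^\top q),\\
\eta&=y-L\hat x,\qquad q=Q\eta,\qquad u=F\hat x+q .
\end{aligned} \tag{11}$$
It is strictly proper if $Q$ is. The choice $Q=0$ gives the *central controller*.

**Lemma 4.** *If $\Pi(\gamma)>0$ and $\|Q\|_\infty\le\gamma$, then the controller (11) is stabilizing and $\|T\|_\infty\le\gamma$. If $Q$ is constant with $Q^\top Q=\gamma^2I$, then $T^\dagger T=\gamma^2I$ on the imaginary axis.*

*Proof.* Eq. (7) gives $A_x^\top X+XA_x=X(B_2B_2^\top-\gamma^{-2}B_1B_1^\top)X$. Completing squares in Eq. (3), we get
$$\tfrac d{dt}x^\top Xx+|z|^2-\gamma^2|w|^2=|u-Fx|^2-\gamma^2|y-Lx|^2. \tag{12}$$
Applying this to the trajectories (8) and using Eq. (9) yields
$$A_s\Delta+\Delta A_s^\top=R^\top(F^\top F-\gamma^2L^\top L)R. \tag{13}$$
The error $e=x-\hat x$ obeys
$$\dot e=A_ye-R\Delta^{-1}R^\top(\gamma^2L^\top\eta-F^\top q).$$

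Consider a complex closed-loop trajectory proportional to $\exp(\lambda t)$, with $\operatorname{Re}\lambda\ge0$. Modulo the range of $R$, the error equation is autonomous and stable, so $e=R\xi$ for some $\xi$. We have $u-Fx=q-Fe$ and $y-Lx=\eta-Le$. Thus Eqs. (12) and (13) give
$$2\operatorname{Re}\lambda\,(x^\dagger Xx+\xi^\dagger\Delta\xi)+|z|^2-\gamma^2|w|^2=|Q(\lambda)\eta|^2-\gamma^2|\eta|^2\le0. \tag{14}$$

Let $w=0$. Then $z=0$, so $A_xx=\lambda x$. If $x\neq0$, then (A) gives $\operatorname{Re}\lambda>0$ and $W_ux\ne0$, which contradicts Eq. (14). Hence $x,u,y$ vanish, and so $q=Fe$ and $\eta=Le$. By Eq. (13), $\lambda\xi=\Delta^{-1}A_s\Delta\xi$, which forces $\xi=0$. The state of $Q$ vanishes as well. This proves stability. The other claims follow from Eq. (14) with $\lambda=\imath\omega$. $\square$

The next lemma passes from a property of the closed loop to a quantum controller. The invariant subspace method is from Ref. [5], and the determinant formula for $\mathcal H$ is from Ref. [6]. The frequency condition alone does not make a given triple realizable; see [6] and Section 6.2. We therefore add a mode and perturb.

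**Lemma 5.** *Suppose that a strictly proper controller of order at most $2N$ achieves $\gamma$, and that $\Psi(T(\imath\omega))$ is nonsingular for every real $\omega$. Then a quantum controller with $N+1$ modes and no additional field achieves $\gamma$.*

*Proof.* Let
$$\mathcal H=\begin{bmatrix}A_K&B_KJB_K^\top\\C_K^\top JC_K&-A_K^\top\end{bmatrix}.$$
The equation $\mathcal R(\Theta)=0$ says that the range of $\left[\begin{smallmatrix}\Theta\\I\end{smallmatrix}\right]$ is $\mathcal H$-invariant.

*Step 1: the spectrum.* Let $\chi_x,\chi_K,\chi_{cl}$ be the characteristic polynomials of $A_x$, $A_K$ and the closed loop. Schur complements give $\det M=\chi_x\chi_K/\chi_{cl}$ and, at $s=\imath\omega$,
$$\det(sI-\mathcal H)=\pm|\chi_K|^2\det(\Sigma_k-K\Sigma_lK^\dagger).$$
By Eq. (6) and continuity,
$$|\chi_x|^2\det(\imath\omega I-\mathcal H)=\pm|\chi_{cl}|^2\det\Psi(T(\imath\omega))$$
for every real $\omega$. So $\mathcal H$ has no imaginary eigenvalue.

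Append decoupled states with generic negative poles until the order is $\nu=2N+2$. Now $\mathcal H$ also has a pair $\pm a$ of simple real eigenvalues, with $a>0$. These two spectral properties persist under small real perturbations of the triple, and so does the achievement of $\gamma$.

*Step 2: a generic property.* The matrix $\mathcal H$ is skew-adjoint for the symmetric bilinear form $\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$ on $\mathbb C^{2\nu}$. Put $\mathcal E_1=\mathbb C^\nu\oplus0$ and $\mathcal E_2=0\oplus\mathbb C^\nu$. We claim that, outside a proper algebraic set of triples, every invariant isotropic subspace of dimension $\nu$ meets each $\mathcal E_j$ in dimension at most one.

For each $j$, the complex triples that violate the claim form an algebraic set, because projection along a Grassmannian is a closed map [12]. It suffices to exhibit one triple outside it. For $j=2$, take
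$$C_K=0,\qquad A_K=\operatorname{diag}(a_1,\dots,a_\nu),\qquad (B_KJB_K^\top)_{ij}=a_i-a_j,$$
with distinct $a_i>0$. Such a $B_K$ needs only two nonzero columns. Put
$$(\Theta_0)_{ij}=\frac{a_j-a_i}{a_j+a_i}. \tag{15}$$
Schur's identity [13] says that the Pfaffian of an even-order matrix of this form is the product of its entries above the diagonal. Hence every even-order principal submatrix of $\Theta_0$ is nonsingular, and every principal submatrix has nullity at most one.

The eigenvalues $\pm a_i$ of $\mathcal H$ are simple, with eigenvectors $(e_i,0)$ and $(\Theta_0e_i,e_i)$. An invariant isotropic subspace of dimension $\nu$ is spanned by one vector from each pair. The dimension of its intersection with $\mathcal E_2$ is the nullity of a principal submatrix of $\Theta_0$. This settles $j=2$. Exchanging the two blocks settles $j=1$. After a small real perturbation, our triple therefore has the claimed property.

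*Step 3: parity.* Let $\mathcal L$ be the stable subspace of $\mathcal H$. Obtain $\mathcal L'$ from it by exchanging the eigenvector of $-a$ for that of $a$. Both subspaces are real, invariant and of dimension $\nu$. Both are isotropic, since neither involves two eigenvalues with sum zero.

Isotropic subspaces of dimension $\nu$ form two families. Two of them belong to the same family exactly when the dimension of their intersection is congruent to $\nu$ modulo 2 [12, Lecture 22]. As $\nu$ is even, $\mathcal E_1$ and $\mathcal E_2$ belong to one family, while $\mathcal L$ and $\mathcal L'$ belong to different families.

Thus one of $\mathcal L,\mathcal L'$ meets both $\mathcal E_j$ in even dimension, and hence trivially by Step 2. It is the range of $\left[\begin{smallmatrix}\Theta\\I\end{smallmatrix}\right]$ with $\Theta$ real and nonsingular. Isotropy gives $\Theta^\top=-\Theta$, and Lemma 2 applies. $\square$

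We can now state the main result. From here on,
$$d=\min\{k,\;l,\;|k-l|\}.$$

**Theorem 6.** *For the plant (1)–(2) under (A), and for $\gamma>0$, the following are equivalent.*

1. *Some proper controller achieves $\gamma$.*
2. *$\Pi(\gamma)>0$.*
3. *A quantum controller with at most $d$ additional fields and at most $n+\max\{k,l\}+1$ modes achieves $\gamma$.*

*In particular, $\gamma_d=\gamma_*$, and $\gamma_0=\gamma_*$ when $k=l$. If $\gamma_*<1$, then every $\gamma>\gamma_*$ is achieved with $n+1$ modes and no additional field, for all $k$ and $l$.*

*Proof.* Statements 1 and 2 are equivalent by Lemmas 3 and 4, since positivity of $\Pi$ persists when $\gamma$ is slightly decreased. Clearly 3 implies 1. For the converse, fix $\gamma'\in(\gamma_*,\gamma)$ and form the controller (11) at level $\gamma'$.

*Case 1: $\gamma_*<1$.* Take $\gamma'<1$ and $Q=0$. Then $\|T^\dagger\Sigma_kT\|<1$ on the axis, so $\Psi(T)$ is nonsingular. Lemma 5 applies with $N=n$.

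In the remaining cases $\gamma'>1$.

*Case 2: $k=l$.* We make every singular value of $T$ exceed one on a wide band, and make $T$ nearly phase-conjugating outside it. Put
$$Q(s)=\frac{\gamma'Q_0}{1+\varepsilon s},\qquad Q_0=\operatorname{diag}(I_k,-I_k),$$
so that $Q_0\Sigma_kQ_0=-\Sigma_k$. By Lemma 4, the controller achieves $\gamma$ for every $\varepsilon\ge0$.

The value $T(\imath\omega)$ can be computed with $Q$ frozen at the constant matrix $Q(\imath\omega)$. The frozen loop has feedthrough $Q(\imath\omega)$, and its system matrices are bounded independently of $\omega$ and $\varepsilon$. Hence $T(\imath\omega)=Q(\imath\omega)+O(|\omega|^{-1})$, and
$$\Psi(T(\imath\omega))=-\Big(1+\frac{\gamma'^2}{1+\varepsilon^2\omega^2}\Big)\Sigma_k+O(|\omega|^{-1}),$$
uniformly in $\varepsilon$. This matrix is nonsingular for $|\omega|\ge\omega_0$, with $\omega_0$ independent of $\varepsilon$.

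On $|\omega|\le\omega_0$, the response converges uniformly, as $\varepsilon\to0$, to that of the stable loop with $Q=\gamma'Q_0$. By Lemma 4, the limit satisfies $T^\dagger T=\gamma'^2I$. Since $T$ is square, $\|T^{-1}\|<1$ on this band for small $\varepsilon>0$. Then
$$\Psi(T)=T^\dagger\big(\Sigma_k-T^{-\dagger}\Sigma_kT^{-1}\big)T$$
is nonsingular there too. Lemma 5 applies with $N=n+k$.

*Case 3: $k\ne l$, using $|k-l|$ fields.* By duality, let $k>l$. Give the plant $k-l$ more disturbance fields that do not couple to $x$ and pass directly to new components of $y$. This only inserts zero columns in $B_1$ and zero rows in $C_2$, so $\Pi$ is unchanged. Apply Case 2 to the enlarged plant, and feed the new controller inputs with vacuum. The closed-loop state matrix is unchanged, and $T$ is a submatrix of the enlarged closed loop. This controller has $k-l$ additional fields and $n+k+1$ modes.

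*Case 4: $k\neq l$, using $\min\{k,l\}$ fields.* Start from the central controller, and consider
$$A_K\Theta+\Theta A_K^\top+B_KJB_K^\top=0 .$$
For generic $(A_K,B_K)$, the solution is unique and skew-symmetric. Its determinant is a rational function of the data, and the example (15) shows that this function is not identically zero. After a small perturbation of the controller, $\Theta$ is therefore nonsingular. Then $\mathcal R(\Theta)=\Theta C_K^\top JC_K\Theta^\top$ has rank at most $2k$. By Lemma 2, $k$ additional fields and $n$ modes suffice. By duality, so do $l$ additional fields. $\square$

**Remark 7.** The matrix $\Pi(\gamma)$ is congruent to
$$\gamma^2\begin{bmatrix}\mathbb U&0\\0&\mathbb S\end{bmatrix}+\gamma\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}-\begin{bmatrix}\mathbb V&0\\0&\mathbb T\end{bmatrix}.$$
Thus $\gamma_*$ is finite exactly when $\mathbb S,\mathbb U>0$, and it is then the largest real eigenvalue of this quadratic pencil. The test needs only Eq. (7). The physical realization in Lemma 5 also requires an invariant subspace of $\mathcal H$.

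## 4. Coherent feedback $H^\infty$ control: unequal numbers of fields

This section examines what happens when fewer than $d$ additional fields are available. Let the columns of $E\in\mathbb C^{2k\times k}$ be an orthonormal basis of the $+1$ eigenspace of $\Sigma_k$. Put $T_+=E^\dagger T$ and $T_-=E^\top T$. On the imaginary axis,
$$T^\dagger T=T_+^\dagger T_++T_-^\dagger T_-,\qquad T^\dagger\Sigma_kT=T_+^\dagger T_+-T_-^\dagger T_- . \tag{16}$$

**Theorem 8.** *Let $k\neq l$, $p=\min\{k,l\}$ and $g>1$. There is a family of plants (1)–(2) with $p+d$ modes, satisfying (A) and indexed by large $\Omega$, such that $\gamma_*\to g$ as $\Omega\to\infty$ and*
$$\gamma_r^{2(p+r)}\Big(\frac{\gamma_r^2+1}{2}\Big)^{d-r}\ge g^{2(p+d)},\qquad 0\le r<d. \tag{17}$$
*In particular, $\gamma_{d-1}>\gamma_*$ for large $\Omega$. Thus neither the number $d$ nor the threshold $1$ in Theorem 6 can be improved.*

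*Proof.* By duality, let $k>l$, and put $m=l+d=\min\{k,2l\}$. Let $V_1$ consist of $m$ columns of $E$. Let $V_2$ consist of $m$ orthonormal eigenvectors of $\Sigma_l$. With $\lambda=1+\imath\Omega$, define $(A_x,B_1,B_2)$ as the real form of
$$\dot\xi=\lambda\xi-gV_2^\dagger w+V_1^\dagger z,\qquad \xi\in\mathbb C^m.$$
In the coordinates $(\xi,\xi^\#)$,
$$A_x=\operatorname{diag}(\lambda I,\bar\lambda I),\qquad B_1=-g[\,V_2\;\;V_2^\#\,]^\dagger,\qquad B_2=[\,V_1\;\;V_1^\#\,]^\dagger .$$
The solution of $A_xY+YA_x^\dagger=Z$ has diagonal blocks equal to half those of $Z$, and off-diagonal blocks of size $O(1/\Omega)$. Hence $\mathbb S\to I/2$ and $\mathbb T\to g^2I/2$.

In real coordinates, let $\Theta$ be the skew-symmetric solution of
$$A_x\Theta+\Theta A_x^\top=B_2JB_2^\top-B_1JB_1^\top .$$
In the complex coordinates, $\imath\Theta$ tends to a diagonal matrix with entries of the form $\pm(1\pm g^2)/2$. So $\Theta$ is nonsingular for large $\Omega$. Choose real coordinates in which $\Theta=J$, and set
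$$C_1=-B_2^\sharp,\qquad C_2=-B_1^\sharp,\qquad A=A_x+B_2C_1.$$
Then Eq. (2) and (A) hold. By Theorem 6, $\gamma_*^2=\lambda_{\max}(\mathbb S^{-1}\mathbb T)\to g^2$.

Now take a stabilizing quantum controller with $r$ additional fields, and put $\mu=\|T\|_\infty$. The transfer matrix $(V_1^\dagger T(s)-gV_2^\dagger)/(s-\lambda)$ from $w$ to $\xi$ is stable. Therefore
$$V_1^\dagger T(\lambda)V_2=gI_m. \tag{18}$$

Let $K_0$ be the controller transfer matrix from $(w_2,v)$ to $u$. On the axis, physical realizability gives
$$\Sigma_k-K\Sigma_lK^\dagger=K_0\operatorname{diag}(\Sigma_k,\Sigma_r)K_0^\dagger .$$
By Eq. (6), $\Sigma_k-T\Sigma_lT^\dagger$ has at most $k+r$ negative eigenvalues at almost every frequency. Comparing the two Schur complements of $\left[\begin{smallmatrix}\Sigma_k&T\\T^\dagger&\Sigma_l\end{smallmatrix}\right]$ shows that $\Psi(T)$ has at most $l+r$ positive eigenvalues. On the other hand, Eq. (16) gives
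$$\Psi(T)\ge2T_+^\dagger T_+-(\mu^2+1)I .$$
So at most $l+r$ squared singular values of $T_+$ exceed $(\mu^2+1)/2$, and none exceeds $\mu^2$. As $V_1^\dagger TV_2$ is a compression of $T_+$,
$$|\det(V_1^\dagger TV_2)|^2\le\mu^{2(l+r)}\Big(\frac{\mu^2+1}{2}\Big)^{d-r}$$
on the axis. The maximum modulus principle and Eq. (18) give Eq. (17).

The left side of Eq. (17) is increasing in $\gamma_r$, and the inequality fails at $\gamma_r=g$ because $g>1$. Hence $\gamma_r-g$ has a positive lower bound independent of $\Omega$. $\square$

The loss in Theorem 8 is never large.

**Theorem 9.** *For every plant (1)–(2) satisfying (A) with $\gamma_*<\infty$,*
$$\gamma_0^2\le\frac{\sqrt{1+8\gamma_*^4}+1}{2}\qquad\text{and}\qquad \gamma_0\le\sqrt2\,\gamma_* .$$

*Proof.* By Theorem 6 and duality, we may assume $\gamma_*\ge1$ and $k>l$. The second bound then follows from the first. Fix $\gamma>\gamma_*$ and $\mu>0$ with $\mu^4-\mu^2>2\gamma^4$. Choose $\rho>1$ such that
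$$\gamma^2\rho^2<\mu^2,\qquad 2\gamma^2\rho^{-2}<\mu^2-1. \tag{19}$$

Let $\mathcal T$ be the set of closed loops produced by proper stabilizing controllers. Let $\mathcal G$ be the open set of complex $2k\times2l$ matrices $Z$ with $\|Z\|<\mu$ and $\det\Psi(Z)\ne0$. Since $T(\infty)=K(\infty)$, Lemma 5 reduces the proof to finding $T\in\mathcal T$ with $T(\infty)=0$ and with frequency response in $\mathcal G$.

The Youla parametrization [14, Chapter 12] gives $\mathcal T=T_a+T_b\,RH^\infty\,T_c$. Here $T_b$ and $T_c$ are square, and their inverses are proper with state matrices $A_x$ and $A_y$. Let
$$b(s)=\prod\frac{s-\lambda}{s+\lambda},$$
where the product runs over the right half-plane eigenvalues of $A_x$ and of $A_y$, with multiplicity. Then $b$ is real and inner, $b(\infty)=1$, and
$$\mathcal T+b\,RH^\infty\subset\mathcal T. \tag{20}$$

Below, frequency responses are viewed as functions of $\omega\in\overline{\mathbb R}$. Call such a function $f$ *symmetric* if $f(-\omega)=f(\omega)^\#$. We use two elementary facts.

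- By Fejér's theorem in the variable $(s-1)/(s+1)$, a continuous symmetric function is a uniform limit of real-rational functions that are bounded on the axis.
- Any such rational function becomes stable after multiplication by a suitable real scalar inner function.

*Step 1: create directions of small gain.* Lemma 4 gives $T_0\in\mathcal T$ with $T_0^\dagger T_0=\gamma^2I$. Put $h=l-d=\max\{2l-k,0\}$. Over the rational functions, the kernel of $T_{0+}$ contains $h$ independent vectors. The orthogonal projector onto their span is rational in $\omega$ and bounded, so it extends continuously to $\overline{\mathbb R}$. Call its range $\mathcal K_-(\omega)$, and put
$$\mathcal K_+(\omega)=\mathcal K_-(-\omega)^\#\subset\ker T_{0-}(\omega).$$
By Eq. (16), $T_{0+}^\dagger T_{0+}$ acts as $\gamma^2$ on $\mathcal K_+$ and as $0$ on $\mathcal K_-$. These two spaces are therefore orthogonal.

Let $\mathcal K=\mathcal K_+\oplus\mathcal K_-$ and $\mathcal M=\mathcal K^\perp$. The space $\mathcal M$ has dimension $2d$, and its projector $P_{\mathcal M}$ is real-rational. It has a continuous symmetric orthonormal frame $\Phi(\omega)\in\mathbb C^{2l\times2d}$. To obtain one, choose real frames at $0$ and $\infty$, join them over $[0,\infty]$ using the connectedness of the unitary group, and reflect.

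Approximate $\Phi\left[\begin{smallmatrix}0&I_d\\0&0\end{smallmatrix}\right]\Phi^\dagger$ by a real-rational $N$. After multiplying on both sides by $P_{\mathcal M}$, we may assume $N=P_{\mathcal M}NP_{\mathcal M}$. Choose a real inner $\beta$ with $\beta N/b$ stable. By Eq. (20),
$$T_1=T_0\big(I+(\rho-\rho^{-1})\beta N\big)\in\mathcal T .$$
The second factor is the identity on $\mathcal K$ and preserves $\mathcal M$. So $T_{1\pm}^\dagger T_{1\pm}$ are block diagonal with respect to $\mathcal K_+\oplus\mathcal K_-\oplus\mathcal M$.

For $|\zeta|=1$, the matrix $\left[\begin{smallmatrix}1&(\rho-\rho^{-1})\zeta\\0&1\end{smallmatrix}\right]$ has singular values $\rho$ and $\rho^{-1}$. Put $\Gamma=\Phi^\dagger T_1^\dagger T_1\Phi$. If the approximation is close enough, Eq. (19) shows that, at every frequency,
$$\Upsilon:=\mu^2I-\Gamma>0,\qquad \Gamma+I<\Upsilon\ \text{ on some $d$-dimensional subspace.} \tag{21}$$

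*Step 2: find a correction that makes $\Psi$ nonsingular.* Let $I_\pm$ act as $\pm1$ on $\mathcal K_\pm$. Partition $\Sigma_l$ along $\mathcal K\oplus\mathcal M$, using the frame $\Phi$ on $\mathcal M$. The $\mathcal K$-block of $\Psi(T_1)$ is $\gamma^2I_\pm-\Sigma_{\mathcal{KK}}$, which is nonsingular because $\gamma>1$. Its Schur complement is
$$\Xi=\Phi^\dagger T_1^\dagger\Sigma_kT_1\Phi-\tilde\Sigma,\qquad
\tilde\Sigma=\Sigma_{\mathcal{MM}}+\Sigma_{\mathcal{MK}}(\gamma^2I_\pm-\Sigma_{\mathcal{KK}})^{-1}\Sigma_{\mathcal{KM}} .$$
We have $\|\tilde\Sigma\|\le1$. Indeed, with $a=(\gamma^2I_\pm-\Sigma_{\mathcal{KK}})^{-1}\Sigma_{\mathcal{KM}}v$, the unitary matrix $\Sigma_l$ maps $(a,v)$ to $(\gamma^2I_\pm a,\tilde\Sigma v)$. It follows that $-(\Gamma+I)\le\Xi\le\Gamma+I$.

Put $\hat\Xi=\Upsilon^{-1/2}\Xi\Upsilon^{-1/2}$, and list eigenvalues in decreasing order. By Eq. (21), the minimax principle and compactness, there is $\delta\in(0,1/3)$ such that
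$$\lambda_d(\hat\Xi)>-1+3\delta,\qquad \lambda_{d+1}(\hat\Xi)<1-3\delta$$
on $\overline{\mathbb R}$. Also, $\hat\Xi(-\omega)=-\hat\Xi(\omega)^\#$.

There is a continuous Hermitian $\Xi'$ with the same symmetry, within $\delta$ of $\hat\Xi$, whose eigenvalues are simple everywhere. To construct it, first perturb the values at $0$ and $\infty$ among purely imaginary Hermitian matrices. Then perturb the path over $[0,\infty]$ and reflect. This is possible because Hermitian matrices with a repeated eigenvalue form a set of real codimension three [15].

Let $\tau(\omega)$ be the midpoint of the nonempty interval
$$\big(\lambda_{d+1}(\Xi'),\lambda_d(\Xi')\big)\cap(-1+\delta,\,1-\delta).$$
The function $\tau$ is continuous and odd. Hence $Y=\Xi'-\hat\Xi-\tau I$ satisfies, for some constant $c<1$,
$$\|Y\|<c,\qquad Y(-\omega)=-Y(\omega)^\#,\qquad \det(\hat\Xi+Y)\ne0. \tag{22}$$
Define $\Upsilon_\pm=\tfrac12\Upsilon^{1/2}(cI\pm Y)\Upsilon^{1/2}>0$.

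*Step 3: realize the correction within $\mathcal T$.* The space $\mathcal N=(T_{0+}\mathcal K_+)^\perp\subset\mathbb C^k$ has dimension $k-h\ge2d$ and contains the range of $H=T_{1+}\Phi$. Complex vector bundles over a circle are trivial, so there is a continuous isometry $V(\omega):\mathbb C^{2d}\to\mathcal N(\omega)$. Put
$$O=(H^\dagger H+\Upsilon_+)^{1/2},\qquad Z=HO^{-1},$$
so that $\|Z\|<1$. For $|\zeta|\le1$, let
$$\phi=Z+\zeta(I-ZZ^\dagger)^{1/2}V(I+\zeta Z^\dagger V)^{-1}(I-Z^\dagger Z)^{1/2}.$$
This is the feedback connection of $\zeta V$ with the unitary matrix
$$\begin{bmatrix}Z&(I-ZZ^\dagger)^{1/2}\\(I-Z^\dagger Z)^{1/2}&-Z^\dagger\end{bmatrix}.$$
Hence $\phi$ is an isometry when $|\zeta|=1$. Its range lies in $\mathcal N$. Define
$$f_+(\omega,\zeta)=T_{1+}+(\phi O-H)\Phi^\dagger,\qquad f_-(\omega,\zeta)=f_+(-\omega,\bar\zeta)^\#,$$
and put $f=Ef_++E^\#f_-$. Then $f(\omega,0)=T_1(\omega)$, and for $|\zeta|=1$,
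$$f_\pm^\dagger f_\pm=T_{1\pm}^\dagger T_{1\pm}+\Phi\Upsilon_\pm\Phi^\dagger .$$
So $f^\dagger f$ equals $\gamma^2I$ on $\mathcal K$ and $\Gamma+c\Upsilon<\mu^2I$ on $\mathcal M$. Moreover, $\Psi(f)$ has the same $\mathcal K$-block as $\Psi(T_1)$, with Schur complement $\Upsilon^{1/2}(\hat\Xi+Y)\Upsilon^{1/2}$. By Eq. (22), $f$ maps the compact set $\overline{\mathbb R}\times\{|\zeta|=1\}$ into $\mathcal G$.

We now replace $\zeta$ by an inner function, a standard device in the theory of analytic discs [16]. The series $f=T_1+\sum_{j\ge1}f_j(\omega)\zeta^j$ converges uniformly, and its coefficients are continuous and symmetric. Truncate it, and approximate the remaining coefficients by real-rational functions $\tilde f_j$. Choose a real inner $\beta_1$ such that every $\beta_1\tilde f_j/b$ is stable. By Eq. (20),
$$T_2=T_1+\sum_j\tilde f_j\beta_1^{\,j}\in\mathcal T .$$
Since $|\beta_1|=1$ on the axis, the approximation error bound does not depend on $\beta_1$. For a sufficiently close approximation, $T_2$ therefore takes values in $\mathcal G$ on all of $\overline{\mathbb R}$.

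*Step 4: remove the feedthrough.* Let $D=T_2(\infty)\in\mathcal G$. The real matrix $D^\sharp D$ is skew-Hamiltonian. By Ref. [17], there is a real orthogonal symplectic $U$ such that
$$U^\top D^\sharp DU=\begin{bmatrix}D_1&D_2\\0&D_1^\top\end{bmatrix}.$$
As $D\in\mathcal G$, the number $1$ is not an eigenvalue of $D_1$. For $\alpha>0$, put
$$T_\infty(s)=DU\operatorname{diag}\Big(\frac{I_l}{1+s},\frac{I_l}{1+\alpha s}\Big)U^\top .$$
Then $T_\infty(0)=D$ and $\|T_\infty\|_\infty<\mu$. Block triangularity gives
$$\det\Psi(T_\infty(\imath\omega))=\pm\Big|\det\Big(I-\frac{D_1}{1+\alpha\omega^2+\imath(1-\alpha)\omega}\Big)\Big|^2 .$$
This can vanish only if $(\sigma_1-1)(1-\alpha)^2=\alpha\sigma_2^2$ for some eigenvalue $\sigma_1+\imath\sigma_2$ of $D_1$. That excludes finitely many $\alpha$. Fix any other value. The response of $T_\infty$ on $\overline{\mathbb R}$ is then a compact subset of $\mathcal G$.

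Finally, let
$$T(s)=T_2(s)+b(s)\big(T_\infty(\varepsilon s)-D\big)\in\mathcal T .$$
Then $T(\infty)=0$. The difference
$$T(s)-T_\infty(\varepsilon s)=T_2(s)-D+(b(s)-1)\big(T_\infty(\varepsilon s)-D\big)$$
tends to zero as $|\omega|\to\infty$, uniformly in $\varepsilon$. So $T(\imath\omega)\in\mathcal G$ for $|\omega|\ge\omega_0$, with $\omega_0$ independent of $\varepsilon$. On $|\omega|\le\omega_0$, $T$ converges uniformly to $T_2$ as $\varepsilon\to0$. Thus a small $\varepsilon>0$ gives the required closed loop, and $\gamma_0\le\mu$. Taking the infimum over $\mu$ and $\gamma$ completes the proof. $\square$

**Corollary 10.** *Fix $k,l$ with $k\ge2l$ or $l\ge2k$. Over the plants (1)–(2) satisfying (A),*
$$\lim_{c\to\infty}\ \sup\{\gamma_0/\gamma_*:\ c\le\gamma_*<\infty\}=2^{1/4}.$$
*The same holds if the supremum also runs over all $k$ and $l$.*

*Proof.* Theorem 9 gives the upper bound for all $k,l$. Under the stated condition, $d=p$. So Eq. (17) with $r=0$ gives $\gamma_0^2\ge\frac12\big(\sqrt{1+8g^4}-1\big)$ for plants with $\gamma_*$ arbitrarily close to $g$. Let $g\to\infty$. $\square$

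## 5. Coherent feedback $H^\infty$ control: the passive case

A system is passive if its matrices intertwine the matrices $J$. It is then the real form of a system in annihilation operators alone, and $\sharp$ coincides with $\top$. In contrast to [1, Theorem 12], the next result keeps an arbitrary passive Hamiltonian in the plant.

**Theorem 11.** *If the plant is passive and satisfies (A), then $\gamma_*<1$. Every $\gamma>\gamma_*$ is achieved by a passive quantum controller with at most $n$ modes and no additional field.*

*Proof.* Here $A_x+A_x^\top=B_2B_2^\top-B_1B_1^\top$. So Eq. (7) gives
$$\mathbb S-\mathbb T=W_uW_u^\top,\qquad \mathbb U-\mathbb V=W_sW_s^\top .$$
Thus $\Pi(1)$ is the Gram matrix of the rows of $W_sJ$ and $W_u$. Since $J$ commutes with $A_x$, these rows form a basis. Hence $\Pi(1)>0$ and $\gamma_*<1$.

Take the central controller at a level in $(\gamma_*,\min\{1,\gamma\})$. The matrices $X$ and $R\Delta^{-1}R^\top$ do not depend on the choice of $W_s,W_u$. Replacing these by $W_sJ,W_uJ$ shows that both commute with $J$. So the controller is the real form of a complex system of order $n$. Pass to a minimal complex realization.

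The matrix $P$ is now unitary on the axis, so the derivation of Eq. (6) gives
$$I-TT^\dagger=M(I-KK^\dagger)M^\dagger .$$
The closed-loop transfer matrix $M$ is bounded, and $\|T\|_\infty<1$. Hence $\sup_\omega\|K(\imath\omega)\|<1$.

Next, $A$ is Hurwitz. Indeed, $A+A^\top=-C_1^\top C_1-C_2^\top C_2$, so an eigenvalue in the closed right half-plane would be an imaginary eigenvalue of $A_x$. Since $\|KP_{22}\|<1$ on the axis, $\det(I-KP_{22})$ has winding number zero. Closed-loop stability then implies that $A_K$ is Hurwitz.

We finish as in Refs. [4, 18]. The bounded real lemma gives $Y>0$ with
$$A_KY+YA_K^\dagger+B_KB_K^\dagger+YC_K^\dagger C_KY=0 .$$
In coordinates where $Y=I$, this is Eq. (5) for a passive controller with $r=0$. $\square$

## 6. Examples

We return to the two devices studied in Ref. [1].

### 6.1 Example 1: empty cavity

Let $A=-\frac12(\kappa_1+\kappa_2)I$, $C_1=\sqrt{\kappa_2}\,I$ and $C_2=\sqrt{\kappa_1}\,I$, with $0<\kappa_1<\kappa_2$. Theorem 6 gives $\gamma_0=\gamma_*=\sqrt{\kappa_1/\kappa_2}$.

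For $\gamma_*<\gamma<1$, the central controller is $(aI,-\sqrt{\kappa_1}\,I,\sqrt{\kappa_2}\,cI)$, where
$$c=\frac{\kappa_1(1-\gamma^2)}{\gamma^2\kappa_2-\kappa_1}>0,\qquad a=-\frac{\kappa_2-\kappa_1}{2}-\kappa_2c .$$
We have $\mathcal R(\theta J)=(\kappa_2c^2\theta^2+2a\theta+\kappa_1)J$. Since $a<0$ and $a^2>\kappa_1\kappa_2c^2$, this vanishes for some $\theta>0$. So the controller is itself a cavity. The loss of attenuation found in [1, Section 5.1] comes from fixing $\theta=1$, and disappears when the controller state is rescaled.

### 6.2 Example 2: DPA

Let $C_1=\sqrt{\kappa_u}\,I$, $C_2=\sqrt{\kappa_w}\,I$ and
$$A=-\tfrac12\operatorname{diag}(\kappa_w+\kappa_u-\epsilon,\ \kappa_w+\kappa_u+\epsilon),\qquad \epsilon>|\kappa_u-\kappa_w| .$$
This range includes the case left undecided in Ref. [1]. Here $G=-1$ and
$$(\mathbb S,\mathbb T)=\frac{(\kappa_u,\kappa_w)}{\epsilon+\kappa_u-\kappa_w},\qquad(\mathbb U,\mathbb V)=\frac{(\kappa_w,\kappa_u)}{\epsilon+\kappa_w-\kappa_u}.$$
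The equation $\det\Pi(\gamma)=0$ reduces to $\kappa_u\kappa_w(\gamma^2-1)^2=\epsilon^2\gamma^2$. Since $k=l=1$, Theorem 6 gives
$$\gamma_0=\gamma_*=\frac{\epsilon+\sqrt{\epsilon^2+4\kappa_u\kappa_w}}{2\sqrt{\kappa_u\kappa_w}} .$$
Every larger level is achieved with at most three modes and no additional field.

Take $\kappa_u=\kappa_w=\epsilon=1$, so that $\gamma_*=(1+\sqrt5)/2$. At $\gamma=\sqrt3$, the central controller is
$$A_K=\operatorname{diag}(-\tfrac32,\tfrac12),\qquad B_K=\operatorname{diag}(2,-1),\qquad C_K=\operatorname{diag}(\tfrac12,-1).$$
It gives $T=\operatorname{diag}\big(-3/(s^2+2s+\tfrac74),\,0\big)$, so $\Psi(T)=-\Sigma_1$ is nonsingular. However, $\mathcal R(\theta J)=-(\tfrac12\theta^2+\theta+2)J$ never vanishes for real $\theta$. Thus no change of coordinates makes this controller realizable with $r=0$, and it has to be modified.

These parameters also show that the last inequality in [1, Theorem 7] needs a correction. As printed, it requires a product of smallest singular values to be less than $\gamma^2$, which would admit every $\gamma>1$ here. The product should exceed $\gamma^{-2}$, in agreement with [1, Eq. (49)].

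## 7. Conclusions

For disturbance feedforward quantum plants without imaginary-axis zeros, four Lyapunov equations determine the achievable attenuation levels exactly. Each such level is reached by a quantum controller with at most $\min\{k,l,|k-l|\}$ additional vacuum fields, and this worst-case number is optimal. Without additional fields, the optimal level grows by at most a factor $\sqrt2$, and the asymptotic worst-case factor is $2^{1/4}$. The construction behind the last two statements does not bound the controller order. An exact formula for $\gamma_0$ when $k\ne l$ and $\gamma_*\ge1$ remains open.
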